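# Scaling the One-Step Correction for Makarov Bounds: A Three-Quarter Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Makarov bounds describe what data can reveal about the distribution of the treatment effect, such as the probability that a patient benefits. The AU-learner of Melnychuk, Feuerriegel and van der Schaar estimates these bounds by adding a one-step correction, scaled by a hyperparameter $\gamma$, to a plug-in estimate. The choice $\gamma=1$ is Neyman-orthogonal, and smaller values have so far been a concession to small samples. We ask which $\gamma$ is right in large samples. If the first stage uses locally weighted empirical CDFs, the answer is $\gamma=3/4$. With $N$ effective first-stage observations, sampling noise causes a bias proportional to $(3-4\gamma)N^{-2/3}$, for all smooth outcome distributions with a non-degenerate maximizer. We then prove exact random-walk identities and use them to reduce this bias to $O(N^{-4/3}\log^2N)$, without estimating any density. With $n$ observations in total, the resulting learner is efficient even when the noise in the estimated maximizers is nearly as large as $n^{-1/8}$, whereas the orthogonal learner needs $o(n^{-1/4})$. Finally, in randomized trials with an $s$-Hölder baseline in $d>2s$ covariates, it converges polynomially faster than the cross-fitted orthogonal learner with *any* nuisance estimator.

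## 1 Introduction

A treatment that helps on average can still harm many patients. How many it harms cannot be identified, because no patient is observed under both treatments. The sharp range for this fraction is given by the Makarov bounds [5, 16]. Estimation bias matters in both directions here. Bounds that are too narrow give false assurance, and bounds that are too wide discard evidence.

Melnychuk, Feuerriegel and van der Schaar [17] introduced the *AU-learner* for these bounds. It regresses the pseudo-outcome

$$\text{plug-in bound}+\gamma\times\text{one-step correction}$$

on the covariates. Their orthogonality and quasi-oracle guarantees hold for $\gamma=1$. Their experiments on CDF bounds use $\gamma=0.25$, which keeps the pseudo-outcomes closer to valid CDFs.

Is the full correction the best choice asymptotically? A Makarov bound is a maximum over thresholds. The plug-in learner selects and evaluates the threshold on the same data, so it overshoots. The orthogonal learner evaluates an imperfect threshold on fresh data, so it undershoots. We show that, for empirical CDFs, the overshoot is asymptotically *three times* the undershoot. Three quarters of the correction therefore cancels the two biases.

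### 1.1 Challenges

Challenge ① is that an empirical CDF is a **step function**. Its maximizer has no Taylor expansion, and both biases depend on unknown densities and their derivatives.

Challenge ② is that a limit theorem gives **no rate** for the remaining bias. The second stage averages many first-stage estimates, which reduces their variance but not their bias. Known Berry–Esseen bounds for cube-root limits have accuracy about $N^{-1/3}$ [9], and accuracy of this order would only give a remainder near $N^{-1}$.

Challenge ③ is that scaling **gives up orthogonality**. This could cost efficiency and make the learner first-order sensitive to the estimated propensity score.

### 1.2 Our contributions

1. We determine the leading bias of the AU-learner for every $\gamma$ and a general class of local-averaging first stages. It vanishes exactly at $\gamma=3/4$ (Theorem 1).
2. For a stratified first stage, we show that the next term is an explicit, distribution-free multiple of $1/N$. Removing it leaves $O(N^{-4/3}\log^2N)$ (Theorem 2).
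3. We construct a two-stage learner that has this remainder, has the efficient influence function, and is second-order in the propensity error (Theorem 3).
4. We prove that no choice of nuisance estimator lets the cross-fitted learner with $\gamma=1$ match its rate when $s<d/2$ (Theorem 4).

## 2 Related Work

**Estimation of Makarov bounds.** Plug-in estimators are studied in [5, 14]. Semenova [20] and Ji, Lei and Spector [12] give cross-fitted estimators of the covariate-averaged bounds, and [17] treats conditional bounds. In experiments, the dual bounds of [12] are conservative for any first stage. At a non-degenerate maximum, however, evaluating an estimated threshold on new data loses an amount quadratic in the threshold error. Fava [6] subtracts a learned function of the covariates from the outcome and then maximizes over one common threshold. We borrow this offset in Section 5. Maxima of finitely many scores have also been handled by smoothing [7, 23].

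**Higher-order debiasing.** Higher-order influence functions and related updates can improve on orthogonal estimators of smooth functionals [3, 19], notably when the second-order bias has a known sign [15]. For a Makarov bound, the second-order term involves derivatives of the conditional outcome densities. Our correction does not estimate this term.

**Mixing in-sample and out-of-sample values.** That these two estimates of a maximum have opposite biases is well known [22]. In smooth parametric problems the biases are equal in size, as in Akaike's calculation [1]. Efron's .632 rule [4] also mixes the two, but it targets the error of the fitted rule rather than the optimum.

**Cube-root asymptotics.** The empirical Makarov bound at a point is an empirical Youden index, whose maximizer has a cube-root limit [10, 13]. Let $\mathbb B$ be two-sided standard Brownian motion and $\zeta=\arg\max_t\{\mathbb B(t)-t^2\}$. Groeneboom [8] proved that

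$$\mathbb E\max_t\{\mathbb B(t)-t^2\}=3\,\mathbb E\zeta^2; \tag{1}$$

see also [11, Eq. (1.7)] and [18]. The constant in Theorem 1 comes from (1). Theorem 2 rests on finite-sample identities that we derive here.

**Research gap.** We know of no earlier work that identifies a bias-cancelling scaling for Makarov bounds, or that obtains a remainder of fourth order in the threshold noise. Table 1 summarizes the gain.

| Learner | Bias with $N$ units per stratum | Number of strata for which the bias is $o(n^{-1/2})$ |
|---|---|---|
| Plug-in, $\gamma=0$ [5] | $\sim+3b_N$ | $o(n^{1/4})$ |
| Orthogonal, $\gamma=1$ [12, 17, 20] | $-b_N$ | $o(n^{1/4})$ |
| **This paper**, $\gamma=3/4$ | $O(N^{-4/3}\log^2N)$ | $o(n^{5/8}/\log^{3/2}n)$ |

*Table 1: A stratified first stage in a randomized trial with homogeneous strata of comparable size. Here $b_N\asymp N^{-2/3}$. All entries follow from Theorem 2.*

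## 3 Makarov Bounds and the AU-learner

**Notation.** We observe $n$ i.i.d. copies of $(X,A,Y)$, with $A\in\{0,1\}$ and $Y\in\mathbb R$. Let $\pi_a(x)=\mathbb P(A=a\mid x)$. Let $F_a(y\mid x)$ and $f_a(y\mid x)$ be the conditional outcome CDFs and densities. We write $\mathbb P_n$ for a sample average and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Problem setup.** Assume consistency, overlap and exchangeability. The sharp lower bound on $\mathbb P(Y[1]-Y[0]\le\delta\mid x)$ is

$$L(\delta\mid x)=\sup_yG(y\mid x),\qquad G(y\mid x)=F_1(y\mid x)-F_0(y-\delta\mid x).$$

The upper bound is one minus this expression with the arms exchanged and $\delta$ replaced by $-\delta$, so we treat only $L$. We let $\delta$ range over a compact interval $\Delta$ and often suppress it.

We say that a function $G$ has a *$\kappa$-regular peak* at $y^*$ if

$$G(y^*)-G(y)\ge\kappa\min\{(y-y^*)^2,1\}\quad\text{for all }y.$$

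**Assumption 1.** For some $\kappa>0$ and all $a$, $x$ and $\delta\in\Delta$:

1. $\pi_a(x)\ge\kappa$;
2. $f_a(\cdot\mid x)$ and its first three derivatives are bounded by $1/\kappa$;
3. $G(\cdot\mid x)$ has a $\kappa$-regular peak at a point $y^*(x)$, and $f_1(y^*(x)\mid x)\ge\kappa$.

For example, normal outcomes with a common constant variance and a constant average effect satisfy parts 2 and 3 when $\Delta$ lies strictly above that effect. Constants in $\lesssim$ and $O(\cdot)$, and generic constants $c>0$, depend only on $\kappa$ and $\Delta$. In Section 5 they may also depend on $s$ and $d$.

**The AU-learner.** Given first-stage estimates $\hat F_a$, put $\hat G(y)=\hat F_1(y)-\hat F_0(y-\delta)$ and $\hat L=\sup\hat G$. Let $\hat y$ be the smallest maximizer, with $\hat y=-\infty$ if $\hat L=0$. The propensity estimate $\hat\pi_a\ge\kappa$ is known or fitted on auxiliary data, and we treat it as fixed. Define

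$$\xi=2A-1,\quad \tilde Y=Y+(1-A)\delta,\quad W=\frac1{\hat\pi_A(X)},\quad \hat t=\frac{\hat F_1(\hat y)+\hat F_0(\hat y-\delta)}2 .$$

In this notation, the pseudo-CDF of [17] is $\hat L+\gamma C$, with $\gamma\in[0,1]$ and

$$C=W\big\{\xi\,(\mathbb 1\{\tilde Y\le\hat y\}-\hat t)-\hat L/2\big\}.$$

It is evaluated on data independent of the first stage. If $\hat\pi=\pi$, then

$$\mathbb E[\hat L+\gamma C\mid X=x,\text{ first stage}]=(1-\gamma)\hat L+\gamma\,G(\hat y\mid x). \tag{2}$$

## 4 A three-quarter rule for estimating Makarov bounds

### 4.1 The leading bias of the scaled learner

**Local averaging.** Fix $x$ and $\delta$, and let

$$\hat F_a(y)=\sum_iw_i\mathbb 1\{A_i=a,\ Y_i\le y\}.$$

The weights $w_i\ge0$ may depend on $x$ and on the first-stage covariates and treatments, on which we condition. Examples are stratification, nearest neighbours and kernel weights in $x$. Put $\bar G=\mathbb E\hat G$.

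**Theorem 1 (Three-quarter rule).** *Let Assumption 1 hold and $\hat\pi=\pi$. Suppose that $w_i\le1/(\kappa N)$ and $\sum_iw_i\le1/\kappa$, that $\bar G$ has a $\kappa$-regular peak at $\bar y$, and that*

$$\sigma^2:=N\sum_iw_i^2f_{A_i}\big(\bar y-(1-A_i)\delta\mid X_i\big)\ge\kappa .$$

*Then, uniformly under these conditions as $N\to\infty$,*

$$\mathbb E[\hat L+\gamma C\mid X=x]-L(\delta\mid x)=(3-4\gamma)\,b+o(N^{-2/3})+O\big(\|\bar G-G(\cdot\mid x)\|_\infty\big),$$

*where $b=\mathbb E\zeta^2\,\big(2\sigma^4/|\bar G''(\bar y)|\big)^{1/3}N^{-2/3}\asymp N^{-2/3}$.*

*Proof.* See Appendix A.1.

The last term is the smoothing bias, which is zero when the units being averaged have the same conditional outcome distributions as at $x$. The densities and weights enter the leading term only through $b$. The cancelling value $\gamma=3/4$ therefore does not depend on them, which resolves Challenge ①.

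**Note on smooth first stages.** Suppose instead that $e=\hat G-G$ is small in the $C^2$ norm. A Taylor expansion of (2) gives the conditional bias

$$(1-\gamma)\,e(y^*)+(1-2\gamma)\frac{e'(y^*)^2}{2|G''(y^*)|}+O(\|e\|_{C^2}^3).$$

The quadratic term then cancels at $\gamma=1/2$, as in [1]. The value $3/4$ reflects the Brownian roughness of empirical CDFs.

### 4.2 Removing the next term

**Stratified first stage.** Partition the covariate space into $K$ strata, and let $\pi_{\min}=\inf_{a,x}\hat\pi_a(x)$. Retain each first-stage unit independently with probability $\pi_{\min}W_i$. In a stratum with $N$ retained units, set

$$\hat F_a(y)=\frac2N\sum_{i\text{ retained}}\mathbb 1\{A_i=a,\ Y_i\le y\}. \tag{3}$$

If $N=0$, we read both $\hat F_a$ and $1/N$ as zero. These are inverse-propensity-weighted empirical CDFs with randomly rounded weights. Their total masses need not equal one. In a 1:1 randomized trial, every unit is retained.

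We measure the systematic errors by three numbers, with suprema taken over all strata and all $\delta\in\Delta$:

- $\eta=\|\hat\pi_1-\pi_1\|_\infty$;
- $\omega$ is the largest within-stratum oscillation of $y^*(x)$;
- $\omega'$ is the largest within-stratum oscillation of $F_1(y^*(x)\mid x)$ or $F_0(y^*(x)-\delta\mid x)$.

**Theorem 2 (Fourth-order remainder).** *Let Assumption 1 hold, and let $\eta+\omega$ be smaller than a constant depending on $\kappa$. Fix a stratum and condition on $N\ge2$. Put $\bar G=\mathbb E\hat G$, $\bar L=\max\bar G$ and $b_N=\bar L-\mathbb E\bar G(\hat y)$. Then $b_N\asymp N^{-2/3}$ for large $N$, and*

$$\mathbb E\hat L+\frac1N=\bar L+3b_N+O(N^{-4/3}\log^2N).$$

*Consequently,*

$$\mathbb E\Big[(1-\gamma)\Big(\hat L+\frac1N\Big)+\gamma\,\bar G(\hat y)\Big]=\bar L+(3-4\gamma)b_N+O(N^{-4/3}\log^2N).$$

*Proof.* See Appendices A.2–A.4.

The noise in $\hat y$ has order $N^{-1/3}$. Up to logarithms, the remainder is its fourth power, which resolves Challenge ②.

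**Why the remainder is so small.** Sort the units by $\tilde Y$, and walk up for each treated unit and down for each control. Then $N\hat L/2$ is the maximum of this walk. Changing one treatment label turns the step that *first reaches* the maximum into the step that *last leaves* it.

It follows that the expected distance between these two steps is four times a trapezoid-rule approximation to the undershoot. Adding or deleting one unit shows that this distance also measures the gap between the in-sample and out-of-sample values. The trapezoid rule is exact for a parabola, and its cubic error cancels by symmetry.

### 4.3 The two-stage learner and its theoretical properties

**Pseudo-CDF.** To address Challenge ③, we use

$$\Psi_\gamma=\hat L+\gamma C+(1-\gamma)\Big(\frac1N-W\xi\,\hat t\Big). \tag{4}$$

The term $1/N$ comes from Theorem 2. The term $W\xi\hat t$ has mean zero when $\hat\pi=\pi$. It restores the part of $C$ that corrects for treatment imbalance, which should not be scaled.

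**Working model.** Let $\mathcal G$ be the set of non-decreasing functions $\Delta\to[0,1]$. Under the continuous ranked probability score (CRPS) risk of [17], the target in $\mathcal G$ is

$$g_*(\delta)=\mathbb E\,L(\delta\mid X),$$

the sharp covariate-assisted bound. For a working model indexed by a discrete subgroup variable, the algorithm and Theorem 3 apply within each subgroup, with $n$ its sample size.

> **Algorithm 1 (Three-quarter learner).**
> 1. Split the data into two halves.
> 2. On one half, compute (3) in every stratum.
> 3. Average $\Psi_{3/4}$ over the other half and over the random retention.
> 4. Exchange the halves and average the two results to obtain $\tilde g(\delta)$.
> 5. Return the $L^2(\Delta)$ projection $\hat g$ of $\tilde g$ onto $\mathcal G$.

Step 5 minimizes the empirical CRPS loss. Let $C^*$ denote $C$ at the true nuisance functions. Then $\phi_\delta=L(\delta\mid X)+C^*-g_*(\delta)$ is the nonparametric efficient influence function derived in [17].

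**Theorem 3 (Efficiency).** *Let Assumption 1 hold. Suppose that every stratum has probability between $\kappa/K$ and $1/(\kappa K)$, and put $m=n/K\ge2$. Then, uniformly in $\delta\in\Delta$,*

$$\big\|\tilde g(\delta)-g_*(\delta)-\mathbb P_n\phi_\delta\big\|_2\lesssim \mathrm{Rem}+n^{-1/2}\big(m^{-1/3}+\omega+\omega'+\eta\big)^{1/2},$$

*where*

$$\mathrm{Rem}=m^{-4/3}\log^2m+\omega^2+\eta^2+\eta\omega' .$$

*In particular, $\mathbb E\|\hat g-g_*\|_{L^2(\Delta)}\lesssim n^{-1/2}+\mathrm{Rem}$. If $\mathrm{Rem}=o(n^{-1/2})$ and $\omega'\to0$, then $\sqrt n(\tilde g(\delta)-g_*(\delta))$ converges in law to $\mathcal N(0,\operatorname{Var}\phi_\delta)$.*

*Proof.* See Appendix A.5.

The systematic errors still enter at second order. The threshold noise $m^{-1/3}$, however, only has to be $o(n^{-1/8}/\sqrt{\log n})$. No other fixed $\gamma$ has this property. When $\eta=\omega=0$ and $m\to\infty$, Theorem 2 gives a bias of exact order $m^{-2/3}$ for every $\gamma\ne3/4$.

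## 5 Comparison with every orthogonal AU-learner

Could a better first stage achieve the same gain with $\gamma=1$? We examine this in the setting that motivates two-stage learning in [17], where the outcome distributions vary with $x$ but the bounds do not.

**Model.** Let $\mathcal P_s$ consist of the following distributions. The covariate $X$ is uniform on $[0,1]^d$, the propensity is $1/2$ and known, and

$$Y=\theta(X)+V.$$

Here $\theta$ lies in the unit $s$-Hölder ball, $(A,V)$ is independent of $X$, $\mathbb EV=0$ and $\mathbb Ee^{|V|}\le1/\kappa$. The law of $V$ in each arm is unknown. Assumption 1 holds on $\Delta=[1,2]$, and $\kappa$ is small enough to allow standard normal noise in both arms.

**Offset.** Subtracting a function of $X$ from both potential outcomes leaves the conditional bounds unchanged [6]. We fit a piecewise polynomial $\hat\theta$ on $\lceil n/\log n\rceil$ observations. We then run Algorithm 1 on the remaining ones, with outcome $Y-\hat\theta(X)$ and with cubes as strata. The side lengths are given in Appendix A.6.

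**Theorem 4 (Separation).** *Let $s>0$, $d\ge1$, $\bar s=\min(s,1)$ and*

$$\rho_0=\frac{2s}{2s+d},\qquad \rho=\rho_0\cdot\frac{2d+4\bar s}{2d+3\bar s}>\rho_0 .$$

1. *Consider any cross-fitted AU-learner $\hat g^{\rm AU}$ with $\gamma=1$, the true propensity and working model $\mathcal G$. Its first-stage estimates $\hat F_a$ may be arbitrary, with values in $[0,2]$. Then*
$$\sup_{\mathcal P_s}\mathbb E\|\hat g^{\rm AU}-g_*\|_{L^2(\Delta)}\gtrsim n^{-\rho_0}.$$
2. *The three-quarter learner satisfies*
$$\sup_{\mathcal P_s}\mathbb E\|\hat g-g_*\|_{L^2(\Delta)}\lesssim n^{-1/2}+(n^{-1}\log^2n)^{\rho}.$$

*Proof.* See Appendix A.6.

The improvement is polynomial whenever $s<d/2$. In that range no such orthogonal learner attains the root-$n$ rate. The three-quarter learner attains it for $s>2d/5$ if $d\le2$, and for $s>d(2d+3)/(4d+10)$ if $d\ge3$. Both thresholds are below $d/2$.

## 6 Discussion

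**Accuracy & conservativeness.** With a known propensity, $\gamma=1$ gives pseudo-CDFs that are conservative in expectation for every first stage [12]. The three-quarter rule gives up this guarantee in exchange for a smaller bias. The full correction remains appropriate when validity is needed without Assumption 1.

**Limitations.** We require a unique, non-degenerate peak. This excludes tied maximizers and values of $\delta$ at which the bound is zero. The fourth-order remainder is proved for the first stage (3), while Theorem 1 covers general local averages at leading order only. We do not claim minimax optimality among all estimators, and we report no simulations.

**Future work.** It would be useful to obtain the corresponding rule for quantile bounds, and a data-driven scaling that adapts to flat or tied peaks.

**Conclusion.** The scaling hyperparameter of the AU-learner affects its rate of convergence. For empirical first stages, the value that cancels the leading bias is $3/4$.

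## Appendix A: Proofs

### A.1 Localization and proof of Theorem 1

Consider finitely many independent pairs $(v_i,\tilde Y_i)$ with $|v_i|\lesssim1/N$ and $\sum_i\mathbb E|v_i|\lesssim1$. Suppose that the conditional densities $\tilde f_i(\cdot\mid v_i)$ of $\tilde Y_i$, and their first two derivatives, are uniformly bounded. Put

$$\hat G(y)=\sum_iv_i\mathbb 1\{\tilde Y_i\le y\},\qquad\bar G=\mathbb E\hat G,\qquad\nu=\hat G-\bar G .$$

Theorem 1 is the case of non-random $v_i=\xi_iw_i$. The estimator (3) is the case $v_i=2\xi_i/N$.

**Lemma 1.** *For every interval $I$, with $r=\min(|I|,1)$,*

$$\mathbb P\Big(\sup_{y,y'\in I}|\nu(y)-\nu(y')|>u\Big)\lesssim\exp\{-cN\min(u^2/r,\,u)\}. \tag{5}$$

*Suppose also that $\bar G$ has a regular peak at $\bar y$. Let $\hat r=\sup\{\min(|y-\bar y|,1):\hat G(y)\ge\hat G(\bar y)\}$. Then*

$$\mathbb P(\hat r>r)\lesssim e^{-cNr^3},\qquad \|\hat L-\hat G(\bar y)\|_2+\|\bar G(\bar y)-\bar G(\hat y)\|_2\lesssim N^{-2/3}. \tag{6}$$

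*Proof.* The supremum in (5) is at most twice the largest absolute increment $\nu^*$ of $\nu$ over an initial segment of $I$. Symmetrize with independent random signs. Given the data, the symmetrized increments are partial sums of independent symmetric variables. Lévy's maximal inequality therefore gives, for $0\le\lambda\le cN$,

$$\mathbb Ee^{\lambda\nu^*}\le4\prod_i\mathbb E\cosh\big(2\lambda v_i\mathbb 1\{\tilde Y_i\in I\}\big)\le4\exp\{O(\lambda^2r/N)\}.$$

Markov's inequality yields (5).

If $\hat G(y)\ge\hat G(\bar y)$ and $\min(|y-\bar y|,1)\in(r,2r]$, then $\nu(y)-\nu(\bar y)\ge cr^2$. By (5), such a $y$ exists with probability $O(e^{-cNr^3})$, where we take $I=\mathbb R$ if $2r\ge1$. Summing over dyadic shells proves the first part of (6).

The two variables in the second part are nonnegative, and their sum is $\nu(\hat y)-\nu(\bar y)$. For $u\ge1$, split according to whether $\hat r\le\sqrt u\,N^{-1/3}$ and apply (5). The sum exceeds $uN^{-2/3}$ with probability $O(e^{-cu})$. ∎

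**Proof of Theorem 1.** We argue in the setting of Lemma 1, with $\sigma^2=N\sum_i\mathbb E[v_i^2\tilde f_i(\bar y\mid v_i)]\ge c$ and $\beta=-\bar G''(\bar y)$. Both numbers are bounded above and away from zero. To prove uniformity, it suffices to consider sequences along which they converge.

On compact sets of $t$,

$$N^{2/3}\{\hat G(\bar y+tN^{-1/3})-\hat G(\bar y)\}\ \Longrightarrow\ \sigma\mathbb B(t)-\beta t^2/2 .$$

Indeed, the means converge uniformly by Taylor's formula, and the covariances converge by the definition of $\sigma^2$. The summands are $O(N^{-1/3})$, so the Lindeberg theorem gives the finite-dimensional limits. Asymptotic equicontinuity follows from (5) and a union bound over short intervals.

The limit has a unique maximizer, and the rescaled maximizers are tight by (6). Hence the maxima and the maximizers converge in law [21, Theorem 3.2.2]. The second part of (6) gives uniform integrability. The substitution $t=(2\sigma/\beta)^{2/3}t'$ turns the limit, in law, into $(2\sigma^4/\beta)^{1/3}\{\mathbb B(t')-t'^2\}$. Using (1) and $\mathbb E\hat G(\bar y)=\bar G(\bar y)$, we obtain

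$$\mathbb E\hat L=\bar G(\bar y)+3b+o(N^{-2/3}),\qquad\mathbb E\bar G(\hat y)=\bar G(\bar y)-b+o(N^{-2/3}). \tag{7}$$

Insert (7) into (2). Replacing $\bar G$ by $G$ costs $O(\|\bar G-G\|_\infty)$. ∎

### A.2 Population quantities in a stratum

Fix a stratum $\ell$, and let $\mathbb E_\ell$ denote expectation given that $X$ lies in it. Put

$$q_a=\pi_a/\hat\pi_a,\qquad q_\pm=(q_1\pm q_0)/2,\qquad\bar q_\pm=\mathbb E_\ell q_\pm .$$

Then $q_+=1+O(\eta)$ and $q_-=O(\eta)$. A unit in the stratum is retained with probability $2\pi_{\min}\bar q_+$. Given $N$, the retained units are i.i.d., and $\mathbb E\hat F_a(y)=\mathbb E_\ell[q_aF_a(y\mid X)]/\bar q_+$.

Let $H$ be the CDF of $\tilde Y$ among retained units, and let $H(y\mid x)=\{F_1(y\mid x)+F_0(y-\delta\mid x)\}/2$. Then

$$\bar q_+\bar G(y)=\mathbb E_\ell\big[q_+G(y\mid X)+2q_-H(y\mid X)\big]. \tag{8}$$

The functions $\bar G-\mathbb E_\ell G(\cdot\mid X)$ and $H-\mathbb E_\ell H(\cdot\mid X)$, together with their first four derivatives, are $O(\eta)$.

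**Lemma 2.** *If $\eta+\omega$ is small enough, then $\bar G$ has a $c$-regular peak at a point $\bar y$. Moreover, $H'(\bar y)\ge c$ and $|\bar y-y^*(x)|\lesssim\eta+\omega$ throughout the stratum. With $t^*=H(\bar y)$,*

$$\bar L-2\bar q_-t^*=\mathbb E_\ell L(\delta\mid X)+O(\omega^2+\eta^2+\eta\omega'). \tag{9}$$

*Proof.* Let $y_0=y^*(x_0)$ for some $x_0$ in the stratum. Assumption 1 gives $G''(y^*(x)\mid x)\le-2\kappa$ and a bound on $G'''$. Thus $\bar G''\le-\kappa/2$ on an interval of fixed radius $c_1$ around $y_0$, and $\bar G'(y_0)=O(\eta+\omega)$. Outside that interval,

$$\bar G(y_0)-\bar G(y)\ge\kappa c_1^2/4-O(\eta+\omega).$$

This proves the claims about the peak. The bound on $H'(\bar y)$ follows because $H'(y^*(x)\mid x)=f_1(y^*(x)\mid x)\ge\kappa$.

Now evaluate (8) at $\bar y$, using

$$G(\bar y\mid x)=L(\delta\mid x)+O((\eta+\omega)^2),\qquad H(\bar y\mid x)=t^*+O(\eta+\omega+\omega').$$

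The weight $q_+/\bar q_+$ has mean one and equals $1+O(\eta)$. Since $L$ oscillates by at most $2\omega'$ in the stratum, this weight changes the mean of $L$ by $O(\eta\omega')$. This gives (9). ∎

### A.3 Exact random-walk identities

Let $(T_i,\xi_i)$, $i\le N$, be i.i.d., with $T_i$ uniform on $[0,1]$, $\xi_i\in\{-1,1\}$ and $\mathbb E[\xi_i\mid T_i=t]=\mu(t)$. Put $\Gamma(t)=\int_0^t\mu$. No regularity of $\mu$ is needed in this subsection.

Write $T_{(1)}<\dots<T_{(N)}$ for the order statistics, with $T_{(0)}=0$ and $T_{(N+1)}=1$, and write $\xi_{(k)}$ for the corresponding signs. Let

$$S_k=\sum_{j\le k}\xi_{(j)},\qquad M_N=\max_{0\le k\le N}S_k .$$

Let $k_-$ be the first maximizing index, and let $k_+$ be one plus the last. Then $\tau_\pm=T_{(k_\pm)}$ are the infimum and supremum of the maximizers of $t\mapsto\sum_i\xi_i\mathbb 1\{T_i\le t\}$. Choose $\hat k\in\{k_-,k_+\}$ by an independent fair coin, and put $\tau=T_{(\hat k)}$. A subscript on $\mathbb E$ in this subsection indicates the sample size.

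**Lemma 3.** *If $\varphi_k$ are bounded functions of $T=(T_1,\dots,T_N)$ with $\varphi_0=\varphi_{N+1}=0$, then*

$$\mathbb E[\varphi_{k_+}-\varphi_{k_-}]=-2\,\mathbb E[\mu(\tau)\varphi_{\hat k}]. \tag{10}$$

*Moreover, for $N\ge1$,*

$$\frac{\mathbb EM_N+\frac12}{N}=\mathbb E_{N-1}\Big[\Gamma(\tau)+\frac{\tau_+-\tau_-}2\Big]+\mathbb E_N\frac{k_+-k_-}{2N}. \tag{11}$$

*Proof.* For $1\le k\le N$, let $E_k$ be the event that $S_j\le S_{k-1}$ for all $j<k$ and $S_j\le S_k$ for all $j\ge k$. This event does not involve $\xi_{(k)}$. Since the steps are $\pm1$,

$$\{k_-=k\}=E_k\cap\{\xi_{(k)}=1\},\qquad\{k_+=k\}=E_k\cap\{\xi_{(k)}=-1\}.$$

The signs are independent given $T$. Therefore

$$\mathbb P(k_\pm=k\mid T)=\tfrac12\{1\mp\mu(T_{(k)})\}\,\mathbb P(E_k\mid T),\qquad\mathbb P(\hat k=k\mid T)=\tfrac12\mathbb P(E_k\mid T).$$

Multiplying by $\varphi_k$ and summing proves (10).

For (11), we compute $\mathbb EM_N-\mathbb EM_{N-1}$ in two ways. First add a point to a sample of size $N-1$. The maximum rises by one exactly when the point is an up-step before $\tau_+$. It falls by one exactly when the point is a down-step before $\tau_-$. Hence

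$$\mathbb EM_N-\mathbb EM_{N-1}=\mathbb E_{N-1}\Big[\int_0^{\tau_+}\frac{1+\mu}2-\int_0^{\tau_-}\frac{1-\mu}2\Big]=\mathbb E_{N-1}\Big[\Gamma(\tau)+\frac{\tau_+-\tau_-}2\Big].$$

Next delete a uniformly chosen point from a sample of size $N$. The maximum falls by one exactly for the up-steps with index at most $k_-$, of which there are $(k_-+M_N)/2$. It rises by one exactly for the down-steps with index below $k_+$, of which there are $(k_+-1-M_N)/2$. Hence

$$\mathbb EM_N-\mathbb EM_{N-1}=\frac1N\,\mathbb E_N\Big[M_N-\frac{k_+-k_--1}2\Big].$$

Equating the two expressions proves (11). ∎

### A.4 Proof of Theorem 2

We may assume that $N$ is large. By Lemma 2, (7) applies with $\sigma^2=4H'(\bar y)$, so $b_N\asymp N^{-2/3}$.

**Step 1: Reduction to the walk.** Put $T_i=H(\tilde Y_i)$. In the notation of Appendix A.3, $\bar G=2\Gamma\circ H$, and

$$\hat L=2M_N/N,\qquad\bar G(\hat y)=2\Gamma(\tau_-),\qquad\hat t=k_-/N,\qquad\bar L=2\Gamma(t^*).$$

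By Lemma 2, $t^*\in[c,1-c]$. On a neighbourhood of $t^*$ of fixed radius, $\mu=\{\bar G'/(2H')\}\circ H^{-1}$ has three bounded derivatives. Also $\mu(t^*)=0$. Put

$$\beta=-\mu'(t^*),\qquad v=\tau-t^*,\qquad R_N=\Gamma(t^*)-\mathbb E\Gamma(\tau),\qquad\varepsilon_N=N^{-4/3}\log^2N .$$

**Step 2: Localization.** Let $r=(\Lambda\log N/N)^{1/3}$ for a large constant $\Lambda$. By (6), $|\tau_\pm-t^*|\le r$ with probability $1-O(N^{-3})$. In particular, $R_N=O(r^2)$.

Let $k^*=\#\{i:T_i\le t^*\}$ and $J=\lceil2Nr\rceil$. For $-J<j\le J$, put

$$u_j=\frac{j-1/2}N,\qquad z_j=T_{(k^*+j)}-t^*-u_j .$$

Let $\mathcal E$ be the event that $J\le k^*\le N-J$ and $\max_j|z_j|\le2r^2$. It depends only on $T$. Apply (5) to the empirical CDF of the $T_i$ on $[t^*-3r,t^*+3r]$, with $u=r^2$. This gives $\mathbb P(\mathcal E^c)=O(N^{-3})$. Below, these exceptional events contribute only negligible terms.

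We also have

$$\mathbb E[z_j\mathbb 1_{\mathcal E}]=O(1/N)\quad\text{uniformly in }j. \tag{12}$$

To see this, condition on $k^*\in[J,N-J]$. The mean of $T_{(k^*+j)}-t^*$ is $j(1-t^*)/(N-k^*+1)$ for $j\ge1$, and $(j-1)t^*/(k^*+1)$ for $j\le0$. Since $k^*$ is binomial, both $(1-t^*)/(N-k^*+1)$ and $t^*/(k^*+1)$ have mean $1/(N+1)+O(e^{-cN})$. This proves (12).

**Step 3: Two cancellations.** Let $\hat j$ be defined like $\hat k-k^*$, but from the walk restricted to the steps $k^*+j$ with $-J<j\le J$. Set $u_j=z_j=0$ at the two extreme values $j=-J$ and $j=J+1$. Outside the exceptional events, all maximizers lie inside this window, so $\hat j=\hat k-k^*$ and $v=u_{\hat j}+z_{\hat j}$.

Given $T\in\mathcal E$, the signs in the window are independent with means

$$\mu(t^*+u_j+z_j)=-\beta u_j+O(r^2).$$

Compare them with independent reference signs that have means $-\beta u_j$ and are independent of $T$. All these means lie in $[-\frac12,\frac12]$, so the squared Hellinger distance between the two product laws is $O(Jr^4)=O(r^2\log N)$. Their total variation distance is thus $O(r\sqrt{\log N})$.

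Let $j^\circ$ be the index $\hat j$ computed from the reference signs. For functions $\varphi_j(T)$ that are $O(r^3)$ on $\mathcal E$, we get

$$\mathbb E[\varphi_{\hat j}\mathbb 1_{\mathcal E}]=\sum_j\mathbb P(j^\circ=j)\,\mathbb E[\varphi_j\mathbb 1_{\mathcal E}]+O(\varepsilon_N), \tag{13}$$

because $r^4\sqrt{\log N}\lesssim\varepsilon_N$.

The reference law is invariant under replacing the $j$-th sign by minus the $(1-j)$-th sign. This map reverses the walk and exchanges its first and last maximizers. Therefore $j^\circ$ and $1-j^\circ$ have the same law, and $u_{j^\circ}$ is symmetric about zero.

Apply (13) first with $\varphi_j=u_j^3$, noting that $v^3=u_{\hat j}^3+O(r^4)$. Then apply it with $\varphi_j=u_jz_j$ and use (12). This gives

$$\mathbb Ev^3=O(\varepsilon_N),\qquad\mathbb E[u_{\hat j}z_{\hat j}\mathbb 1_{\mathcal E}]=O(r/N+\varepsilon_N)=O(\varepsilon_N). \tag{14}$$

**Step 4: The distance between the extreme maximizers.** For $|v|\le r$, Taylor's formula gives

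$$-2v\mu(\tau)=4\{\Gamma(t^*)-\Gamma(\tau)\}-\tfrac13\mu''(t^*)v^3+O(r^4).$$

We now use (10) four times. Setting $\varphi_0=\varphi_{N+1}=0$ costs $O(N^{-3})$ each time.

With $\varphi_k=T_{(k)}-t^*$, the expansion above and (14) give

$$\mathbb E(\tau_+-\tau_-)=4R_N+O(\varepsilon_N). \tag{15}$$

With $\varphi_k=(k-k^*-\frac12)/N$, we have $\mu(\tau)u_{\hat j}=\mu(\tau)v+\beta u_{\hat j}z_{\hat j}+O(r^4)$. Hence

$$\mathbb E(k_+-k_-)/N=4R_N+O(\varepsilon_N). \tag{16}$$

With $\varphi_k=\Gamma(T_{(k)})-\Gamma(t^*)$, we get $\mathbb E[\Gamma(\tau_+)-\Gamma(\tau_-)]=-\beta^2\mathbb Ev^3+O(r^4)=O(\varepsilon_N)$. Hence

$$b_N=2R_N+O(\varepsilon_N). \tag{17}$$

With $\varphi_k=1$, we get $\mathbb E\mu(\tau)=O(N^{-3})$. Since $\beta\ge c$, this implies $\mathbb Ev=O(r^2)$. Together with (16) and $\mathbb Ek^*=Nt^*$, it yields a bound needed later:

$$\mathbb E\hat t-t^*=O(r^2). \tag{18}$$

**Step 5: Adding one observation.** We claim that $R_N-R_{N-1}=O(r^4)$. Add $(T_N,\xi_N)$ to the first $N-1$ points. Let $D$ be the maximum of the old walk on $[0,T_N)$ minus its maximum on $[T_N,1]$. For the new walk this difference is $D-\xi_N$.

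If both integers are nonzero, they have the same sign. The maximizers of both walks then lie on the same side of $T_N$, where the walks differ by a constant. So $\tau_-$ and $\tau_+$ are unchanged.

Otherwise, $T_N$ lies in $[\tau_-,\tau_+]$ for the old walk or for the new one. By independence in the first case and exchangeability in the second, this has probability at most

$$\mathbb E_{N-1}(\tau_+-\tau_-)+\mathbb E_N(k_+-k_-+1)/N=O(r^2),$$

using (15) and (16). Outside the exceptional events, $\Gamma(\tau_\pm)$ changes by $O(r^2)$. The claim follows.

**Step 6: Conclusion.** Insert (15) for sample size $N-1$ and (16) for sample size $N$ into (11):

$$\frac{\mathbb EM_N+\frac12}N=\Gamma(t^*)-R_{N-1}+2R_{N-1}+2R_N+O(\varepsilon_N)=\Gamma(t^*)+3R_N+O(\varepsilon_N).$$

Multiply by two and use (17). ∎

### A.5 Proof of Theorem 3

The pseudo-CDFs are bounded, so we may assume that $m$ is large and $\eta+\omega$ is small. Write $\Psi=\Psi_{3/4}$ and $e=\omega^2+\eta^2+\eta\omega'$. Fit the first stage on the first half of the data. Let $\mathbb P_{(1)}$ and $\mathbb P_{(2)}$ denote averages over the two halves.

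Stratum $\ell$ has probability $p_\ell$. Its retained count $N_\ell$ is binomial with mean $np_\ell\pi_{\min}\bar q_+\asymp m$. The event $N_\ell<\mathbb EN_\ell/2$ has probability at most $e^{-cm}$ and is negligible in all bounds below.

For a unit in the stratum, put $U=\xi\mathbb 1\{\tilde Y\le\bar y\}-\bar L/2$. Then $U$ has mean zero among retained units, and $\mathbb E_\ell[WU]=0$.

**Step 1: The conditional mean in one stratum.** Let $\psi_\ell$ be the mean of $\Psi$ for a new unit in the stratum, given the first stage. We have

$$\mathbb E_\ell W=2\bar q_+,\qquad\mathbb E_\ell[W\xi]=2\bar q_-,\qquad\mathbb E_\ell[W\xi\mathbb 1\{\tilde Y\le y\}]=\bar q_+\bar G(y).$$

Therefore

$$\psi_\ell=\hat L+\tfrac34\bar q_+\{\bar G(\hat y)-\hat L\}-2\bar q_-\hat t+\frac1{4N_\ell}.$$

Define

$$Q_\ell=\psi_\ell-\mathbb E_\ell L(\delta\mid X)-\frac1{2N_\ell}\sum_{i\text{ retained in }\ell}U_i .$$

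The last sum, with its factor, equals $\frac14\{\hat G(\bar y)-\bar L\}$. By (9),

$$\begin{aligned}Q_\ell={}&\tfrac14\{\hat L-\hat G(\bar y)+1/N_\ell\}-\tfrac34\{\bar L-\bar G(\hat y)\}\\&+\tfrac34(\bar q_+-1)\{\bar G(\hat y)-\hat L\}-2\bar q_-(\hat t-t^*)+O(e).\end{aligned}$$

Condition on $N_\ell=N$. By Theorem 2, the first line has mean $O(\varepsilon_N)$. By Theorem 2 and (18), the second line has mean $O(\eta r^2+e)=O(\varepsilon_N+e)$. Lemma 1 bounds the conditional $L^2$ norm of $Q_\ell$ by

$$O(N^{-2/3}+\eta N^{-1/3}+e)=O(N^{-2/3}+e).$$

Given all the counts, the $Q_\ell$ are independent. Hence

$$\Big\|\sum_\ell p_\ell Q_\ell\Big\|_2\lesssim\mathrm{Rem}+K^{-1/2}m^{-2/3}=\mathrm{Rem}+n^{-1/2}m^{-1/6}.$$

**Step 2: The linear first-stage term.** Let $B_i$ indicate retention. Given the counts, the retained $U_i$ are independent, bounded and centred. Thus

$$\begin{aligned}\Big\|\sum_\ell\frac{p_\ell}{2N_\ell}\sum_{i\text{ retained in }\ell}U_i-\frac14\mathbb P_{(1)}\frac{BU}{\pi_{\min}}\Big\|_2^2&\lesssim\frac1{n^2}\sum_\ell\mathbb E\Big[N_\ell\Big(\frac{\mathbb EN_\ell}{\bar q_+N_\ell}-1\Big)^2;\,N_\ell\ge1\Big]\\&\lesssim\frac{m^{-1}+\eta^2}n .\end{aligned}$$

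**Step 3: The second-stage fluctuation.** Rewrite (4) as

$$\Psi=\hat L+C+\tfrac14\big\{1/N-W(\xi\mathbb 1\{\tilde Y\le\hat y\}-\hat L/2)\big\},$$

and compare it with $\Psi^\circ=g_*+\phi_\delta-WU/4$. Put $\Xi=m^{-1/3}+\omega+\omega'+\eta$. By Lemmas 1 and 2, each of

$$W-1/\pi_A(X),\quad\hat L-L(\delta\mid X),\quad\hat t-H(y^*(X)\mid X),\quad\min(|\hat y-y^*(X)|,1),\quad\min(|\hat y-\bar y|,1)$$

has $L^2$ norm $O(\Xi)$. The densities are bounded, so the indicators in $\Psi$ and $\Psi^\circ$ differ with probability $O(\Xi)$. Hence $\mathbb E(\Psi-\Psi^\circ)^2\lesssim\Xi$. Since the halves are independent and $\mathbb E\Psi^\circ=g_*$,

$$\Big\|\mathbb P_{(2)}\Psi-\sum_\ell p_\ell\psi_\ell-\mathbb P_{(2)}(\phi_\delta-WU/4)\Big\|_2\lesssim(\Xi/n)^{1/2}.$$

**Step 4: Combining the halves.** Steps 1–3 show that

$$\mathbb P_{(2)}\Psi-g_*=\mathbb P_{(2)}\phi_\delta-\tfrac14\mathbb P_{(2)}(WU)+\tfrac14\mathbb P_{(1)}(BU/\pi_{\min}),$$

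up to an error of $L^2$ norm $O(\mathrm{Rem}+(\Xi/n)^{1/2})$. Averaging over the retention replaces $B/\pi_{\min}$ by $W$ and does not increase this norm. When the halves are exchanged and the results averaged, the terms containing $U$ cancel. This proves the expansion.

The set $\mathcal G$ is closed and convex and contains $g_*$, so projecting onto it cannot increase the error. Asymptotic normality follows from the central limit theorem. ∎

### A.6 Proof of Theorem 4

**Part 1.** Take $V$ standard normal in both arms, so that $y^*(x)=\theta(x)+\delta/2$. By (2) and Assumption 1, each pseudo-CDF with $\gamma=1$ has a downward bias of at least

$$\kappa\,\mathbb E\int\min\{(\hat y(\delta,x)-\delta/2-\theta(x))^2,1\}\,dx. \tag{19}$$

We use Assouad's construction [2]. Divide $[0,1]^d$ into cubes of side $h=1/\lceil n^{1/(2s+d)}\rceil$, with corners $x_j$. Let

$$\theta(x)=ch^s\sum_j\sigma_j\chi\big((x-x_j)/h\big),$$

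where $\chi$ is a fixed smooth bump supported in $(0,1)^d$ and the $\sigma_j$ are independent fair signs. For small $c$, every such $\theta$ lies in the Hölder ball. Changing one sign changes the law of the data by a Kullback–Leibler divergence of $O(c^2nh^{2s+d})$, and hence by at most $1/2$ in total variation.

At a point $x$ in cube $j$, any estimate of $\theta(x)$ therefore errs by at least $ch^s|\chi((x-x_j)/h)|$ with probability at least $1/4$, on average over the signs. So the average of (19) is $\gtrsim h^{2s}$ for every $\delta$ and every fold. Consequently, for some fixed $\theta$, the average $\tilde g$ of the pseudo-CDFs satisfies

$$\mathbb E\int_\Delta(g_*-\tilde g)\gtrsim n^{-\rho_0}.$$

The projection $\hat g^{\rm AU}$ is obtained by taking the isotonic projection $g^\uparrow$ of $\tilde g$ and clipping it to $[0,1]$. Isotonic projection preserves the integral and the uniform bound on $\tilde g$. Since $\kappa\le g_*\le1$ and $g^\uparrow$ is bounded below, we have pointwise

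$$(g_*-g^\uparrow)_+\lesssim|g_*-\hat g^{\rm AU}| .$$

Integrating and applying the Cauchy–Schwarz inequality proves Part 1.

**Part 2.** Let $n_0=\lceil n/\log n\rceil$. Choose $h_0\asymp(n^{-1}\log^2n)^{1/(2s+d)}$ with $1/h_0$ an integer. On each cube of side $h_0$, take an orthonormal basis of the polynomials of degree less than $s$. Estimate each coefficient of $\theta$ by the mean of $Y$ times the basis function over the $n_0$ auxiliary observations. This defines $\hat\theta$.

Taylor's formula, Bernstein's inequality and a union bound give, with probability $1-O(n^{-2})$,

$$\|\hat\theta-\theta\|_\infty\lesssim h_0^s+\sqrt{\frac{\log n}{n_0h_0^d}}+\frac{\log n}{n_0h_0^d}\lesssim h_0^s .$$

We condition on this event, whose complement contributes $O(n^{-2})$ to the risk.

Use subcubes of side $\lambda h_0$ as strata, with $1/\lambda$ an integer. The outcome $Y-\hat\theta(X)$ satisfies Assumption 1, with $\eta=\omega'=0$. Its threshold $y^*(x)$ equals $\theta(x)-\hat\theta(x)$ plus a function of $\delta$. We claim that

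$$\omega\lesssim h_0^s\lambda^{\bar s}.$$

For $s\le1$, this holds because $\hat\theta$ is constant on each cube. For $s>1$, the difference between $\hat\theta$ and the Taylor polynomial of $\theta$ on a cube is a polynomial of size $O(h_0^s)$. Its gradient is $O(h_0^{s-1})$ by equivalence of norms. The gradient of the Taylor remainder has the same order, which proves the claim.

The remaining sample has size $\asymp n$, so $m\asymp h_0^{-2s}\lambda^d\log^2n$. Therefore

$$\mathrm{Rem}\lesssim(h_0^{2s}\lambda^{-d})^{4/3}+h_0^{2s}\lambda^{2\bar s}.$$

Taking $\lambda\asymp h_0^{s/(2d+3\bar s)}$ makes both terms of order $(n^{-1}\log^2n)^\rho$. Theorem 3 completes the proof. ∎
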